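# An efficiency bound for individual regression functions along a data stream, attained on logarithmic average

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a multivariate regression function, or one of its derivatives, at a point from a data stream. The mean squared error is normalized by the classical rate and averaged logarithmically over the sample sizes. To a function of smoothness $s$ at the point we attach its scenery, the limit law of its magnifications around that point (along a subsequence if necessary). To the scenery we attach a Bayes risk $V$ in Gaussian white noise, and we show that $V$ is an efficiency bound. For streams with exponentially decaying weak dependence, exponential moments and a regular design, a single one-pass estimator has limiting risk at most $V$ at every such function. It is built from local polynomial fits and needs only an upper bound on $s$. Conversely, for every scenery there is a random function with that scenery at which, with independent observations and Gaussian errors, every estimator almost surely has limiting risk at least $V$. We compute $V$ for fractional Brownian fields and show that it vanishes when the scenery has zero entropy.

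## 1 Introduction

A sensor that reports indefinitely presents the statistician with one regression function and an unending sequence of sample sizes. An estimate is needed at each of them, and the observations cannot be kept. Amiri and Thiam (2018) adapted local polynomial fitting (Fan and Gijbels 1996) to this situation. For a fixed smooth function and a weakly dependent stream, they derived the bias, variance and limit law of a recursive estimator. They also suggested learning the bandwidth from earlier windows. Their work leads to the question studied here: for the particular function that generates the stream, what is the smallest attainable error, and can the stream teach us how to attain it?

In regular parametric models the first question is answered by the Fisher information at the true parameter, and superefficiency is confined to null sets (Le Cam 1953). Nonparametric estimation at a point meets two obstacles. Brown et al. (1997) showed that every function in a smoothness class can be a point of superefficiency, so optimality is usually defined by the worst case over a class. Lepski (1990) showed that when the class is unknown, even the worst-case rate must be missed by a logarithmic factor. Optimal procedures that pay this factor were found by Lepski and Spokoiny (1997); for adaptive regression under weak dependence, see Bertin et al. (2026). The optimality results for one-pass estimators of Zhang and Simon (2022) and Quan and Lin (2022) also concern worst-case rates.

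In this paper we obtain an exact bound that depends on the function itself. Magnify the function around the point of interest, and record how often each picture appears as the magnification grows. The resulting law is the *scenery* of the function. The bound is the Bayes risk when a picture drawn from this law is observed in white noise, with an unknown polynomial added.

For the logarithmically averaged risk, and under the assumptions of Sect. 3, one estimator attains this bound for all sceneries and all smoothness exponents up to a chosen maximum. No estimator improves on it at all functions with a given scenery, even if it is told the scenery. The bound is never larger than the white noise minimax risk of any class that carries the scenery, and it can be zero. Choosing the degree and the bandwidth constant well is not enough to reach it (Sect. 4.2).

The estimator uses a resource that is specific to streams. A later estimate is much more accurate than an earlier one, so it can stand in for the truth when the earlier one is judged. This gives a validation criterion at a single point. We use it to learn a nonlinear bias correction from the higher coefficients of a local polynomial fit.

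Several ingredients come from other work. Sceneries belong to fractal geometry (Bedford and Fisher 1992; Hochman 2010). Competing with the Bayes rule of an empirical distribution is the idea of compound decision theory (Robbins 1951). It was developed for individual sequences by Feder et al. (1992) and Weissman et al. (2005), and for global function estimation by Zhang (2005). Those methods pool over symbols or coefficients, whereas here there is one parameter and the pooling is over scales. Van Erven et al. (2012) used risks accumulated over sample sizes to reconcile consistency with optimal rates in model selection. We also use exponential weights (Cesa-Bianchi and Lugosi 2006) with the treatment of delayed feedback due to Weinberger and Ordentlich (2002).

## 2 Validated local polynomial regression for data streams

### 2.1 Presentation of the model

At time $t$ we receive a window $\mathbf W_t=\{(X_{ti},Y_{ti}):1\le i\le\kappa_t\}$. Each observation is distributed as $(X,Y)\in\mathbb R^d\times\mathbb R$, and $r(u)=\mathbb E(Y\mid X=u)$. We fix a point $x$, a degree $p$ and a multi-index $k$ with $|k|\le p$. The essential supremum of $|g|$ on the unit ball is written $\|g\|$.

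Let $|k|<s\le p+1$ and $s_0=\lceil s\rceil-1$. Given a polynomial $P(u)=\sum_{|j|\le s_0}P_ju^j$, define the magnifications

$$r_h(u)=h^{-s}\{r(x+hu)-P(hu)\}\mathbf 1\{|hu|\le1\}.\tag{1}$$

We write $r\in\mathcal H_s$ if $r$ is bounded on the unit ball around $x$ and, for some $P$ and some $\delta>0$,

$$\sup_{T\ge1}\frac1T\int_0^T\|r_{e^{-t}}\|^{2+\delta}\,dt<\infty.\tag{2}$$

Every bounded function that is $s$-Hölder at $x$ qualifies. The polynomial $P$ is unique, by Lemma 5.1. The target is $\theta=P_k$, which equals $\partial^kr(x)/k!$ for smooth $r$.

Put $h_n=n^{-1/(2s+d)}$ and $\gamma=(s-|k|)/(2s+d)$. An estimator is a sequence $\tilde\theta_n=\tilde\theta_n(\mathbf W_1,\dots,\mathbf W_n)$, and its risk is

$$\mathcal R_N(\tilde\theta)=\frac1{\log N}\sum_{n=1}^N\frac1n\,n^{2\gamma}\,\mathbb E(\tilde\theta_n-\theta)^2.\tag{3}$$

If the normalized mean squared error converges, then (3) has the same limit.

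For $\lambda>0$ let $g_\lambda(u)=\lambda^{-s}g(\lambda u)$. A *scenery law* is a probability $\Pi$ on $L^2_{\rm loc}(\mathbb R^d)$ that is invariant under all the maps $g\mapsto g_\lambda$ and satisfies $\int\|g\|^{2+\delta}d\Pi<\infty$ for some $\delta>0$.

We say that $r\in\mathcal H_s$ *has scenery $\Pi$ along* $T_i\to\infty$ if the following holds for each continuous compactly supported $\phi$: with $t$ uniform on $[0,T_i]$, the variable $\int r_{e^{-t}}\phi$ converges in law to $\int g\phi$, where $g\sim\Pi$. If this holds along all sequences, $r$ *has scenery* $\Pi$. Every $r\in\mathcal H_s$ has a scenery along some subsequence of any given sequence (Lemma 5.1).

Let $g\sim\Pi$, let $B$ be an independent standard Gaussian white noise on $\mathbb R^d$, and let $\tau>0$. For compactly supported $\phi\in L^2$, set

$$Z(\phi)=\int g\phi+\tau B(\phi).\tag{4}$$

Call $\phi$ a *contrast* if $\int\phi(u)u^jdu=0$ for all $|j|\le s_0$. Let $\mathcal C$ be the completed $\sigma$-field generated by the values of $Z$ at the contrasts. Call a compactly supported $w\in L^2$ a *reproducing weight* if $\int w(u)u^jdu=\mathbf 1\{j=k\}$ for all $|j|\le s_0$. The bound studied in this paper is

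$$V(\Pi,\tau)=\mathbb E\,\mathrm{Var}\{Z(w)\mid\mathcal C\}.\tag{5}$$

It is finite. It does not depend on $w$, because two reproducing weights differ by a contrast.

### 2.2 Construction of the estimator

**Local fits.** Let $K(u)=(1-|u|^2)_+$ and $\psi(u)=(u^j)_{|j|\le q}$. Let $\hat c=\hat c(n,h,q)$ minimize

$$\sum_{\sqrt n<t\le n}\ \sum_{i=1}^{\kappa_t}K(u_{ti})\{Y_{ti}-c^{\mathsf T}\psi(u_{ti})\}^2,\qquad u_{ti}=(X_{ti}-x)/h.\tag{6}$$

Set $\hat c=0$ if the minimizer is not unique or has norm larger than $n$. The ordinary local polynomial estimator of $\theta$ is $h^{-|k|}\hat c_k$. Call $h$ *admissible* if
$$e^{\sqrt{\log n}}/n\le h^d\le e^{-\sqrt{\log n}}.$$

**Time scales.** *Epoch* $m$ is the set $E_m=\{n:2^m\le n<2^{m+1}\}$. Its *checkpoints* are $\lceil2^m(1+i/m)\rceil$ for $0\le i<m$, and $\bar n$ is the last checkpoint not exceeding $n$.

Epochs are grouped into consecutive *stages*. The stage that starts at epoch $M$ contains $\lceil M/\log^2M\rceil$ epochs and uses the delay $D=\lceil\log^2M\rceil$. The first stage starts at a fixed epoch, large enough for the definitions below to make sense. Before it the estimator is $0$.

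**A pilot.** For $n=2^m$ and each admissible dyadic $h$, form the interval
$$h^{-|k|}\hat c_k(n,h,p)\pm\sqrt m\,(\log m)\,(nh^{d+2|k|})^{-1/2}.$$
Intersect these intervals in increasing order of $h$ for as long as the intersection is nonempty. Let $\bar\theta_m$ be the midpoint of the last nonempty intersection. This is Lepski's method in the form given by Goldenshluger and Nemirovski (1997).

**Candidates.** A *rule* is a triple $(q_0,q,\varphi)$ with $|k|\le q_0\le p$ and $q>q_0$. The function $\varphi$ belongs to a fixed countable family of Lipschitz functions that is uniformly dense in the continuous compactly supported functions. Enumerate the rules so that the $i$th has $q\le p+i$. A rule and a bandwidth define

$$\tilde\theta_n=h^{-|k|}\Big\{\hat c_k-\frac1{\sqrt{\bar nh^d}}\,\varphi\Big(\big(\sqrt{\bar nh^d}\,\hat c_j\big)_{q_0<|j|\le q}\Big)\Big\},\qquad\hat c=\hat c(\bar n,h,q).\tag{7}$$

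The *candidates* $\tilde\theta^{\,e}$ of the stage starting at $M$ use one of the first $M$ rules and $h=\bar n^{-\alpha}$, with $\alpha\in M^{-2}\mathbb Z\cap(0,1/d)$. There are at most $M^3$ of them.

**Validation.** For an epoch $m$ of this stage, let $\hat\gamma_m$ be the largest $a\in\{0,1/M,\dots,1\}$ such that

$$|\bar\theta_l-\bar\theta_{l+D}|\le2^{-al}\quad\text{for all }M\le l\le m-D,\tag{8}$$

or $0$ if there is none. Within a stage, $\hat\gamma_m$ is nonincreasing. A *run* is a maximal set of epochs of the stage on which it is constant.

Let $[z]_m$ be the projection of $z$ onto $J_m=[\bar\theta_m-2^{-\hat\gamma_mm},\ \bar\theta_m+2^{-\hat\gamma_mm}]$. The score of candidate $e$ in epoch $m$ is

$$L_{e,m}=\sum_{n\in E_m}n^{2\hat\gamma_m-1}\big([\tilde\theta^{\,e}_n]_m-\bar\theta_{m+D}\big)^2.\tag{9}$$

For $n\in E_m$, the estimator is

$$\hat\theta_n=\sum_e\pi_{e,m}[\tilde\theta_n^{\,e}]_m,\qquad\pi_{e,m}\propto\exp\Big(-\frac1{32}\sum_lL_{e,l}\Big).\tag{10}$$

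The weights sum to one, and $l$ ranges over those of $m-D,m-2D,\dots$ that lie in the run of $m$. All quantities in (10) are available at time $n$. The construction depends only on $d$, $x$, $k$ and $p$.

## 3 Asymptotics with respect to the number of windows

### 3.1 Assumptions and main results

We assume the following, for some unknown constants $c_0,C_0>0$.

**(A1)** The widths $\kappa_t\ge1$ are deterministic and bounded, and $n^{-1}\sum_{t\le n}\kappa_t\to\kappa$.

**(A2)** On the unit ball around $x$, the variable $X$ has a bounded density $f$, and $\mathbb E(e^{c_0|Y|}\mid X=u)\le C_0$. Both $f$ and $\sigma^2(u)=\mathrm{Var}(Y\mid X=u)$ are continuous and positive at $x$.

**(A3)** For $l\ge1$, $t+l\le n$ and bounded Lipschitz functions $F$ and $G$,
$$\big|\mathrm{Cov}\{F(\mathbf W_1,\dots,\mathbf W_t),G(\mathbf W_{t+l},\dots,\mathbf W_n)\}\big|\le C_0n^2\|F\|_{BL}\|G\|_{BL}\,e^{-c_0l}.$$
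Here $\|\cdot\|_{BL}$ is the supremum norm plus the Lipschitz constant for the $\ell^1$ distance.

**(A4)** For $(t,i)\ne(t',i')$ and $h\le1$,
$$\mathbb P(|X_{ti}-x|\le h,\ |X_{t'i'}-x|\le h)\le C_0h^{d+c_0}.$$

Assumption (A3) holds under the weak dependence of Doukhan and Louhichi (1999), applied to whole windows, with exponentially decaying coefficients and the function $\Psi$ used by Amiri and Thiam (2018). It also holds under geometric strong mixing. Assumption (A4) holds when pairs of design points have uniformly bounded joint densities. The *noise level* of the stream is
$$\tau^2=\frac{\sigma^2(x)}{\kappa f(x)}.$$

The first result says that the bound is attained.

**Theorem 3.1** *Assume (A1)–(A4), and let $r\in\mathcal H_s$ with $|k|<s\le p+1$. If $r$ has scenery $\Pi$ along $T_i=(\log N_i)/(2s+d)$, then*
$$\limsup_{i\to\infty}\mathcal R_{N_i}(\hat\theta)\le V(\Pi,\tau).$$
*In particular, if $r$ has scenery $\Pi$, then $\limsup_N\mathcal R_N(\hat\theta)\le V(\Pi,\tau)$.*

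A positive lower bound cannot hold for all estimators at all functions, since a constant estimator is sometimes exact. As in the parametric theory, it holds outside a null set. Call a stream *Gaussian* if its observations are independent and $Y=r(X)+\sigma\varepsilon$, with $\varepsilon$ standard normal and independent of $X$.

**Theorem 3.2** *Fix $s>|k|$, a scenery law $\Pi$, a constant $\sigma>0$, and widths and a design law as in (A1) and (A2). There is a random function $r$ with the following properties.*

*(a) Almost surely, $r\in\mathcal H_s$ and $r$ has scenery $\Pi$.*

*(b) For every estimator $\tilde\theta$, the risk in the Gaussian stream with regression function $r$ satisfies*
$$\liminf_{N\to\infty}\mathcal R_N(\tilde\theta)\ge V(\Pi,\tau)\quad\text{for almost every }r.$$

The estimator in (b) may depend on $s$, $\Pi$, $f$, $\sigma$ and the law of $r$. These Gaussian streams satisfy (A1)–(A4), so the two theorems combine as follows.

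**Corollary 3.1** *Let $|k|<s\le p+1$. Let $\mathcal M(s,\Pi,\tau)$ be the set of streams that satisfy (A1)–(A4), have noise level $\tau$, and have a regression function in $\mathcal H_s$ with scenery $\Pi$. Then*
$$\inf_{\tilde\theta}\ \sup_{\mathcal M(s,\Pi,\tau)}\ \limsup_{N\to\infty}\mathcal R_N(\tilde\theta)=V(\Pi,\tau).$$
*The estimator (10) attains the infimum for all such $(s,\Pi,\tau)$ simultaneously.*

The last result describes the size of the bound.

**Theorem 3.3** *Let $\Pi$ be a scenery law.*

*(a) Suppose $\Pi(\mathcal F)=1$. Then $V(\Pi,\tau)$ is at most the minimax quadratic risk for estimating $Q_k$ from $Q+g+\tau B$, where $g\in\mathcal F$ and $Q$ is any polynomial of degree at most $s_0$.*

*(b) If the dilation $g\mapsto g_\lambda$ with $\log\lambda=1$ has zero Kolmogorov–Sinai entropy under $\Pi$, then $V(\Pi,\tau)=0$.*

*(c) Let $k=0$ and $0<s<1$. Let $\Pi$ be the law of the fractional Brownian field with $g(0)=0$ and*
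$$\mathbb E\{g(u)-g(v)\}^2=(2\pi)^{-d}\int|e^{i\omega\cdot u}-e^{i\omega\cdot v}|^2L^2|\omega|^{-2s-d}\,d\omega.$$
*Then*
$$V(\Pi,\tau)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{L^2\tau^2}{L^2+\tau^2|\omega|^{2s+d}}\,d\omega.\tag{11}$$

By Theorem 3.1 and part (b), the classical rate $n^{-\gamma}$ is beaten, in the sense of (3), at every function whose scenery has zero entropy.

These results have three limitations. They concern the average (3), not each sample size separately. They give no speed of convergence. The lower bound uses Gaussian streams, so it does not exclude gains from a special error law or a special dependence structure.

## 4 Applications

### 4.1 An algorithm for one-pass computation

The degrees and bandwidths needed at each checkpoint are known in advance. The estimator can therefore be computed as follows.

1. When $\mathbf W_t$ arrives, add its contribution to the normal equations of (6) for each fit attached to a checkpoint in $[t,t^2)$. Then discard $\mathbf W_t$.
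2. At time $2^m$, compute $\bar\theta_m$. Score epoch $m-D$ if it belongs to the current stage. Update $\hat\gamma_m$ and the weights.
3. At each checkpoint, compute and store the candidates (7). Report (10) until the next checkpoint.

At time $t$ there are $O(\log^2t)$ active checkpoints. Each has $(\log t)^{O(1)}$ fits of dimension $(\log t)^{O(1)}$. The algorithm thus stores $(\log t)^{O(1)}$ real numbers.

### 4.2 Three examples

*Smooth functions.* If $r$ is bounded and $p+1$ times continuously differentiable, take $s=p+1$. The scenery is a point mass at a homogeneous polynomial, so $V=0$. This agrees with the superefficiency described by Brown et al. (1997).

*Self-similar fields.* Suppose that $r(x+\cdot)-P$ is, on the unit ball, a sample path of an ergodic scenery law $\Pi$. By Birkhoff's theorem, $r$ almost surely belongs to $\mathcal H_s$ and has scenery $\Pi$. Theorem 3.1 then applies without any model for $\Pi$. Fractional Brownian fields are ergodic, because they are Gaussian and $\mathbb E\,g_\lambda(u)g(v)\to0$ as $\lambda\to0$. For standard Brownian motion, (11) gives $V=\tau/2$.

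*A function for which tuning is not enough.* Let $d=1$, $k=0$, $0<s<1$ and
$$r(x+u)=\sum_{i\ge0}\cos(2\pi\sqrt2\,i^2)\,e^{-si}\,\mathbf 1\{|u|>e^{-i}\}.$$
The phases are generated by the map $(y,z)\mapsto(y+2\sqrt2,z+y)$ of the torus, which is uniquely ergodic (Furstenberg 1961) and has zero entropy. The scenery is a factor of the unit suspension of this map. Hence $V=0$ and $\mathcal R_N(\hat\theta)\to0$.

Under the invariant measure, the cosines are uncorrelated with variance $1/2$. Consider the ordinary estimator from (6), with any fixed degree and any bandwidth $h\sim\lambda h_n$. By Lemma 5.5, its risk converges, for some $w$ with $\int w=1$, to
$$\mathbb EZ(w)^2=\tau^2\int w^2+\frac12\int_0^\infty y^{2s-1}\Big(\int_{|u|>y}w\Big)^2dy\ \ge\ \min\Big(\frac{\tau^2}8,\frac1{16s}\Big).$$
The inequality holds because $\int w^2\le1/8$ forces $\int_{|u|>y}w\ge1/2$ for all $y\le1$.

## 5 Proofs

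We take $x=0$. The constants $C$ and $c$ may depend on the stream and on the fixed parameters, but not on $n$, $h$, $m$ or $M$.

### 5.1 Auxiliary lemmas

**Lemma 5.1** *If $r\in\mathcal H_s$, then $\|r_h\|\le C\{1+\log(1/h)\}^{1/(2+\delta)}$ for $h\le1$. Every sequence $T_i\to\infty$ has a subsequence along which $r$ has a scenery.*

*Proof* For $t-1\le t'\le t$ we have $\|r_{e^{-t}}\|\le e^s\|r_{e^{-t'}}\|$. Raising this to the power $2+\delta$, integrating over $t'$ and using (2) gives the first claim.

The essential supremum of $|r_h|$ on the ball of radius $R$ is $R^s\|r_{Rh}\|$. Let $t$ be uniform on $[0,T]$. By (2) and Markov's inequality, for suitable constants $C_R$ the function $r_{e^{-t}}$ belongs, with probability as close to one as desired, to
$$\{g:\ |g|\le C_R\text{ a.e. on }\{|u|\le R\},\ R=1,2,\dots\}.$$
This set is compact for the metric of convergence of integrals against a countable dense family of test functions. Prokhorov's theorem gives a subsequential limit $\Pi$, and (2) extends the convergence to all test functions.

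The moment condition passes to $\Pi$ because $\|\cdot\|$ is lower semicontinuous. Invariance holds because a dilation shifts $t$ by a constant. $\square$

In the rest of this subsection and in the next, the assumptions of Theorem 3.1 hold. Let $\nu_n\sim\kappa n$ be the number of observations in (6).

**Lemma 5.2** *Let $\phi$ be Lipschitz and vanish outside the unit ball. Put*
$$U_{ti}=\phi(X_{ti}/h)\{Y_{ti}-P(X_{ti})\},\qquad S_n=(\nu_nh^d)^{-1/2}\sum(U_{ti}-\mathbb EU_{ti}),$$
*where the sum is over the observations in (6). The following hold uniformly over admissible $h$.*

*(a) For every $A$ there is $C$ such that $\mathbb P(|S_n|>C\sqrt{\log n})\le Cn^{-A}$. The same is true with $U_{ti}=\phi(X_{ti}/h)$.*

*(b) $S_n$ converges in law to $\mathcal N(0,v)$ and $\mathbb ES_n^2\to v$, where $v=\sigma^2(0)f(0)\int\phi^2$.*

*Proof* Let $b=\lceil\log^2n\rceil$, and call a quantity negligible if it is $O(n^{-A})$ for every $A$. By (A2), clipping $Y_{ti}$ at $\pm b$ changes $S_n$ negligibly in $L^2$. After clipping, $|U_{ti}|\le Cb$, and $U_{ti}$ is a $Cn^2$-Lipschitz function of the observation.

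By (A2) and Lemma 5.1, $\mathrm{Var}\,U_{ti}=h^d\{v+o(1)\}$. By (A4), two distinct terms fewer than $b$ windows apart have covariance at most $Cb^2(h^{d+c_0}+h^{2d})=o(h^d/b)$ in absolute value. By (A3), all other covariances are negligible. Hence, uniformly over nonempty sets $I$ of observations,

$$\mathrm{Var}\sum_IU_{ti}=|I|\,h^d\{v+o(1)\}.\tag{12}$$

Let $S^{(1)},\dots,S^{(J)}$ be the contributions to $S_n$ of successive groups of windows separated by gaps of at least $b$ windows. Applying (A3) $J-1$ times gives

$$\Big|\mathbb E\exp\Big(i\omega\sum_jS^{(j)}\Big)-\prod_j\mathbb E\exp(i\omega S^{(j)})\Big|\le(1+\omega^2)\epsilon_n,\tag{13}$$

where $\epsilon_n$ is negligible.

For (a), cut the windows into groups of length $b$, and treat the odd and even groups separately. Each group contributes at most $Cb^2(nh^d)^{-1/2}=o(1/\log n)$ in absolute value. By (12) and Bernstein's inequality, the sum of independent copies of these contributions leaves $[-z,z]$ with probability at most $2n^{-A}$, where $z=C\sqrt{\log n}$.

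Take a smooth function $H$ with values in $[0,1]$, equal to $1$ on $[-z,z]$ and to $0$ outside $[-z-1,z+1]$. It can be chosen with $\int(1+\omega^2)|\hat H(\omega)|\,d\omega\le Cz$. By Fourier inversion and (13), the expectations of $H$ at the true sum and at the independent sum differ negligibly. This proves (a). The argument for $\phi(X_{ti}/h)$ is the same.

For (b), use groups of $b^2$ windows separated by gaps of $b$ windows. By (12), the gaps contribute variance $O(1/b)$, and the variances of the groups add up to $v+o(1)$. Each group contributes at most $Cb^3(nh^d)^{-1/2}=o(1)$. Lindeberg's theorem and (13) give the limit law, and (12) gives the second moment. $\square$

Fix $q\ge s_0$ and $A$. Let $\Gamma=\int K\psi\psi^{\mathsf T}$ and $c^*_j=h^{|j|}P_j$, with $P_j=0$ for $|j|>s_0$. Subtract $P(X_{ti})$ from the responses in (6), divide the normal equations by $f(0)\nu_nh^d$, and apply Lemma 5.2 to each entry. Outside an event of probability at most $Cn^{-A}$, we obtain

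$$\sqrt{nh^d}\,(\hat c-c^*)=\{\Gamma+o(1)\}^{-1}\Big[\sqrt{nh^{2s+d}}\Big\{\int K\psi\,r_h+o(\|r_h\|)\Big\}+\xi_n\Big],\tag{14}$$

with $|\xi_n|\le C\sqrt{\log n}$. The $o(\cdot)$ terms have deterministic bounds, uniform over admissible $h$. The vector $\xi_n$ converges to $\tau B(K\psi)$ in law and in second moments.

The pilot, the candidates and $\hat\theta_n$ are bounded by fixed powers of $n$. For $A$ large, the exceptional events therefore make no asymptotic contribution to the risks.

### 5.2 Proof of Theorem 3.1

We first show that $\hat\theta$ does as well as any candidate, and then that candidates approach the bound.

**Lemma 5.3** *There is $\chi\in(0,1/2)$ such that, for every $A$, the event*
$$\Omega_M=\{|\bar\theta_m-\theta|\le M^\chi2^{-\gamma m}\text{ for all }M\le m\le2M\}$$
*has probability at least $1-C2^{-AM}$.*

*Proof* Let $n=2^m$ and $\epsilon=1/2-1/(2+\delta)$. Let $h^*$ be the largest dyadic $h$ with $nh^{2s+d}\le m^{2\epsilon}$. It is admissible for large $m$.

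By (14) and Lemma 5.1, outside an event of probability $C2^{-Am}$ we have
$$|h^{-|k|}\hat c_k-\theta|\le C\sqrt m\,(nh^{d+2|k|})^{-1/2}$$
for all admissible dyadic $h\le h^*$. For large $m$, all the corresponding intervals then contain $\theta$. So $\bar\theta_m$ and $\theta$ both lie in the interval of $h^*$, whose length is at most
$$C(\log m)\,m^{1/2-\epsilon d/(2s+d)}\,2^{-\gamma m}.$$
A union bound over $m$ completes the proof. $\square$

**Lemma 5.4** *Let $M$ be large. On $\Omega_M$, for every candidate $e$ of the stage starting at $M$,*
$$\sum n^{2\gamma-1}(\hat\theta_n-\theta)^2\le\Big(1+\frac C{\log M}\Big)\sum n^{2\gamma-1}(\tilde\theta_n^{\,e}-\theta)^2+CM^{2\chi}\log^4M,$$
*where both sums are over the same arbitrary initial segment of the stage.*

*Proof* Write $y_m=\bar\theta_{m+D}$. On $\Omega_M$, by the choice of $D$,

$$|y_m-\theta|\le M^{-1}2^{-\gamma m}.\tag{15}$$

Also $|\bar\theta_m-y_m|\le2M^\chi2^{-\gamma m}$, so (8) gives

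$$\hat\gamma_m\ge\gamma-\frac{2+\chi\log_2M}M>0.\tag{16}$$

Every point of $J_m$ is therefore within $CM^\chi2^{-\gamma m}$ of $\theta$. Consequently, any single epoch contributes at most $CM^{2\chi}$ to the left side. We use this crude bound for a final incomplete epoch, and cut the runs there.

The epochs with $\hat\gamma_m>\gamma+(\log_2M)/M$ form an initial segment of the stage. For all but the last $D$ of them, both $|\bar\theta_m-y_m|$ and the radius of $J_m$ are at most $M^{-1}2^{-\gamma m}$. By (15), each such epoch contributes at most $CM^{-2}$. The last $D$ contribute at most $CDM^{2\chi}$ together.

By (16), the remaining epochs form at most $C\log M$ runs. Consider one of them, with $\hat\gamma_m=a$. Since $|a-\gamma|\le C(\log M)/M$, throughout the stage

$$n^{2\gamma}=\Theta\,n^{2a}\{1+O(1/\log M)\},\qquad\Theta=2^{2(\gamma-a)M}\le CM^{2\chi}.\tag{17}$$

Bound the last $D$ epochs of the run crudely, and let $I$ be the set of its other epochs. For $m\in I$, condition (8) at epoch $m+D$ shows that $y_m\in J_m$. It follows that $L_{e,m}\le16$ for every candidate.

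Define $\hat L_m$ by (9) with $\hat\theta_n$ in place of $[\tilde\theta^{\,e}_n]_m$. On a Euclidean space, $z\mapsto\exp(-|z|^2/32)$ is concave on $\{|z|^2\le16\}$. Hence
$$e^{-\hat L_m/32}\ge\sum_{e'}\pi_{e',m}\,e^{-L_{e',m}/32}.$$
Multiply these inequalities over one residue class of $I$ modulo $D$. The right sides telescope to the average over candidates of $\exp(-\sum_mL_{e',m}/32)$. Keeping only candidate $e$, taking logarithms and adding the $D$ classes gives

$$\sum_{m\in I}\hat L_m\le\sum_{m\in I}L_{e,m}+96D\log M.\tag{18}$$

Because $y_m\in J_m$, removing the projection in $L_{e,m}$ can only increase it. Multiply (18) by $\Theta$ and use (17). Finally, replace $y_m$ by $\theta$ on both sides, using (15) and
$$(u+v)^2\le(1+M^{-1})u^2+(1+M)v^2.$$
This replacement adds at most $C/M$ per epoch. The run thus satisfies the claimed inequality with remainder $CM^{2\chi}\log^3M$. Summing over the runs proves the lemma. $\square$

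For $\lambda>0$ and $q\ge s_0$, define the vector of functions
$$\phi=(\phi_j)_{|j|\le q}=\lambda^{-d/2}\,\Gamma^{-1}(K\psi)(\cdot/\lambda).$$
For $|i|,|j|\le q$ we have $\int\phi_j(u)u^idu=\lambda^{d/2+|j|}\mathbf 1\{i=j\}$. So $\phi_j$ is a contrast when $|j|>s_0$, and $w_{\lambda,q}=\lambda^{-d/2-|k|}\phi_k$ is a reproducing weight. For a Lipschitz function $\varphi$, put
$$F(z)=\lambda^{-d/2-|k|}\big\{z_k-\varphi\big((z_j)_{s_0<|j|\le q}\big)\big\}.$$

**Lemma 5.5** *Let $\tilde\theta$ be given by (7) with $q_0=s_0$ and deterministic bandwidths $h\sim\lambda h_n$. Then*
$$\mathcal R_{N_i}(\tilde\theta)\to\mathbb EF(Z(\phi))^2.$$
*The same holds with $n$ in place of $\bar n$.*

*Proof* Let $h_{n+1}\le e^{-t}\le h_n$, and put $g=r_{e^{-t}}$ and $a_t=1+\|r_{2\lambda e^{-t}}\|$. Since $\bar n\sim n$ and $K\psi$ is Lipschitz, a change of variables gives
$$\sqrt{\bar nh^{2s+d}}\int K\psi\,r_h=\Gamma\int\phi g+o(a_t).$$
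Recall that $c_j^*=0$ for $|j|>s_0$ and that $nh_n^{d+2|k|}=n^{2\gamma}$. By (14), outside the exceptional event,
$$n^\gamma(\tilde\theta_n-\theta)=F\Big(\int\phi g+\Gamma^{-1}\xi_{\bar n}\Big)+o(a_t+|\xi_{\bar n}|).$$

Convergence in law and in second moments allows $\Gamma^{-1}\xi_{\bar n}$ to be coupled with $\tau B(\phi)$ at $L^2$ distance $o(1)$. As $F$ is Lipschitz,
$$n^{2\gamma}\mathbb E(\tilde\theta_n-\theta)^2=\Phi(r_{e^{-t}})+o(a_t^2),\qquad\Phi(g)=\mathbb EF\Big(\int\phi g+\tau B(\phi)\Big)^2.$$

The values of $t$ attached to $n$ fill an interval of length asymptotic to $1/\{(2s+d)n\}$. By (2),
$$\mathcal R_{N_i}(\tilde\theta)=\frac1{T_i}\int_0^{T_i}\Phi(r_{e^{-t}})\,dt+o(1).$$
The function $\Phi$ depends continuously on the vector $\int\phi g$ and grows at most quadratically in it. This vector converges in law by the Cramér–Wold device, and (2) gives uniform integrability. The limit is therefore $\int\Phi\,d\Pi=\mathbb EF(Z(\phi))^2$. $\square$

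**Lemma 5.6** *The infimum of $\mathbb EF(Z(\phi))^2$ over $\lambda>0$ and over the rules with $q_0=s_0$ equals $V(\Pi,\tau)$.*

*Proof* The variable $F(Z(\phi))$ is $Z(w_{\lambda,q})$ minus a $\mathcal C$-measurable variable. Its second moment is therefore at least $V(\Pi,\tau)$.

Let $\mathcal C_\lambda$ be generated by the contrasts supported in the ball of radius $\lambda$. These $\sigma$-fields increase to $\mathcal C$. For a fixed reproducing weight $w$ and large $\lambda$, the variable $Z(w-w_{\lambda,s_0})$ is $\mathcal C_\lambda$-measurable. By martingale convergence,
$$\mathbb E\,\mathrm{Var}\{Z(w_{\lambda,s_0})\mid\mathcal C_\lambda\}\to V(\Pi,\tau)\quad\text{as }\lambda\to\infty.$$

Now fix $\lambda$. Let $H_q$ be the space of products of $K(\cdot/\lambda)$ with polynomials of degree at most $q$. The contrasts in $H_q$ are spanned by the $\phi_j$ with $|j|>s_0$. Let $\mathcal C_{\lambda,q}$ be generated by the corresponding variables $Z(\phi_j)$.

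The union of the $H_q$ is dense in $L^2$ of the ball. Its contrasts are dense among all contrasts on the ball, because small errors in the moments can be corrected by small elements of $H_{s_0}$. Since $Z$ is continuous from $L^2$ of the ball to $L^2(\mathbb P)$, the fields $\mathcal C_{\lambda,q}$ increase to $\mathcal C_\lambda$, up to null sets. Moreover, $w_{\lambda,q}-w_{\lambda,s_0}$ is a contrast in $H_q$. Hence
$$\mathbb E\,\mathrm{Var}\{Z(w_{\lambda,q})\mid\mathcal C_{\lambda,q}\}\to\mathbb E\,\mathrm{Var}\{Z(w_{\lambda,s_0})\mid\mathcal C_\lambda\}\quad\text{as }q\to\infty.$$

Finally, $\mathbb E\{Z(\phi_k)\mid\mathcal C_{\lambda,q}\}$ is a square integrable function of finitely many variables. It can be approximated in $L^2$ by members $\varphi$ of the countable family. $\square$

To finish the proof of Theorem 3.1, fix $\epsilon>0$. By Lemma 5.6, choose $\lambda$ and a rule with $\mathbb EF(Z(\phi))^2\le V(\Pi,\tau)+\epsilon$. Every sufficiently late stage has a candidate with this rule and
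$$\alpha=\frac1{2s+d}-\frac{\log_2\lambda}M+O(M^{-2}).$$
These candidates together form an estimator $\tilde\theta$ with $h\sim\lambda h_n$.

Since $\chi<1/2$, the remainder in Lemma 5.4 is of smaller order than the number $\lceil M/\log^2M\rceil$ of epochs in the stage. Take expectations, use Lemma 5.3, and sum over the stages. The early stages contribute a bounded amount, so
$$\mathcal R_N(\hat\theta)\le(1+\epsilon)\mathcal R_N(\tilde\theta)+o(1).$$
Apply Lemma 5.5 and let $\epsilon\to0$. $\square$

### 5.3 Proof of Theorem 3.2

The random function will consist of independent layers, each covering a long range of scales. A random polynomial in each layer prevents the coarser layers from revealing $\theta$.

Put $\eta=s-s_0>0$ and $\ell_A(z)=\min(z^2,A)$ for integers $A\ge1$. Define
$$V_A=\mathbb E\inf_{a\in\mathbb R}\mathbb E\{\ell_A(Z(w)-a)\mid\mathcal C\}.$$
For a fixed law with finite variance, near-minimizers $a$ stay bounded as $A\to\infty$. By Fatou's lemma, the inner infimum then increases to the variance. Thus $V_A\uparrow V(\Pi,\tau)$.

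**Lemma 5.7** *Let $R\ge1$. Let $Q$ be a polynomial of degree at most $s_0$, independent of $Z$, with independent coefficients $Q_j\sim\mathcal N(0,R^{2(s-|j|)})$. Every estimator $\hat Q_k$ based on $Q+Z$ satisfies*
$$\mathbb E\,\ell_A(\hat Q_k-Q_k)\ge V_A-CAR^{-\eta}.$$

*Proof* Choose compactly supported $w_j$ with $\int w_j(u)u^idu=\mathbf 1\{i=j\}$ for $|i|,|j|\le s_0$. Let $\zeta=(Z(w_j))_j$, and identify $Q$ with its coefficient vector. Every test function is a contrast plus a linear combination of the $w_j$. Observing $Q+Z$ therefore amounts to observing $\mathcal C$ and $Q+\zeta$.

The error can be written as $\hat Q_k-Q_k=\zeta_k-H$, where $H=(Q_k+\zeta_k)-\hat Q_k$ is a function of $Q+\zeta$ and of the contrasts. Given $Z$, the laws of $Q+\zeta$ and $Q$ differ by at most $|\zeta|R^{-\eta}$ in total variation. Replacing the argument $Q+\zeta$ of $H$ by $Q$ thus changes the expected loss by at most $CAR^{-\eta}$. After this replacement the expected loss is at least $V_A$, since $Q$ is independent of $Z$. $\square$

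A *layer of depth* $\Lambda\ge5$ is a random function
$$G(u)=\Delta(u)\mathbf 1\{|u|\le1\}+g(u)\mathbf 1\{e^{-\Lambda}<|u|\le1\}.$$
Here $g\sim\Pi$, and $\Delta$ is an independent polynomial of degree at most $s_0$ with independent standard normal coefficients.

Call $n$ *central* for $(t,\Lambda)$ if $v=\log(1/h_n)-t$ lies in $[\sqrt\Lambda,\Lambda-\sqrt\Lambda]$. Consider $n$ windows of the Gaussian stream with regression function $e^{-st}G(e^tu)$. Take the Bayes risk for estimating $e^{-(s-|k|)t}\Delta_k$ under the loss $\ell_A(n^\gamma\,\cdot)$, and let $\beta_A(t,\Lambda)$ be its infimum over central $n$.

**Lemma 5.8** *With constants that do not depend on $A$ or $\Lambda$,*
$$\liminf_{t\to\infty}\beta_A(t,\Lambda)\ge V_A-CAe^{-c\sqrt\Lambda}.$$

*Proof* It suffices to consider sequences of $t$ and central $n$ along which $v$ converges. Denote the limit again by $v$, and put $R=e^v$. We compare with the white noise problem of estimating $R^{s-|k|}\Delta_k$ from $G_{1/R}+\tau B$.

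Suppose first that $(G,\Delta_k)$ takes finitely many values, with probabilities $\pi_i$ and with $G$ bounded. The Bayes risk is then
$$\mathbb E_0\inf_a\sum_i\pi_i\mathcal L_i\,\ell_A(a-\vartheta_i),$$
where $\mathcal L_i$ is the likelihood ratio against the zero function and $\vartheta_i$ is the normalized target. Since $nh_n^{2s+d}=1$, the logarithms of the $\mathcal L_i$ converge jointly in law to the corresponding variables
$$\tau^{-1}B(G_{1/R})-\frac1{2\tau^2}\int G_{1/R}^2.$$
Indeed, they are Gaussian given the design, and their conditional means and covariances converge in probability. The integrand is continuous and nonnegative. So the lower limit of the Bayes risks is at least the Bayes risk in white noise.

In general, approximate $(G,\Delta_k)$ by a finitely valued pair $(G',\Delta_k')$. By Pinsker's inequality and the Lipschitz property of $\ell_A$, every Bayes risk involved changes by at most
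$$C_{A,\Lambda}\,\mathbb E\min\{1,\|G-G'\|_{L^2}+|\Delta_k-\Delta_k'|\}.$$
This can be made arbitrarily small, so the same conclusion holds.

It remains to bound the white noise risk. By invariance, $g_{1/R}\sim\Pi$. Restoring $g_{1/R}$ on the inner ball of radius $e^{v-\Lambda}$ changes the joint law by at most $Ce^{-d\sqrt\Lambda/2}$ in total variation. The resulting experiment is no more informative than observing $\Delta_{1/R}+g_{1/R}+\tau B$ on all of $\mathbb R^d$. Lemma 5.7 applies with $R\ge e^{\sqrt\Lambda}$. $\square$

**Construction.** Choose nondecreasing integers $\Lambda_l\ge5$ with $\Lambda_l\to\infty$ and $\Lambda_{2l}\le\Lambda_l+1$. Set $t_1=0$ and $t_{l+1}=t_l+\Lambda_l$. Since $t_l\ge l-1$, Lemma 5.8 lets us choose the growth so slow that

$$\liminf_{l\to\infty}\beta_A(t_l,\Lambda_l)\ge V_A\quad\text{for every }A.\tag{19}$$

Let $G^l$ be independent layers of depth $\Lambda_l$, built from $(g^l,\Delta^l)$. Define

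$$r(u)=\sum_{l\ge1}e^{-st_l}G^l(e^{t_l}u),\qquad P(u)=\sum_{l\ge1}e^{-st_l}\Delta^l(e^{t_l}u).\tag{20}$$

Also put
$$z_l=\|g^l\|+\sum_j|\Delta_j^l|,\qquad\Xi_l=\sum_{i\ge1}e^{-\eta(i-1)}z_{l+i}.$$
The $z_l$ are independent and identically distributed, with a moment of order $2+\delta$. So the series (20) converge and $r$ is bounded, almost surely.

We have $\Lambda_l=O(\log l)$, $l\Lambda_l\le Ct_{l+1}$ and $t_{l+1}/t_l\to1$. The ergodic theorem therefore gives

$$\sup_J\frac1{t_{J+1}}\sum_{l\le J}\Lambda_l\,\Xi_l^{2+\delta}<\infty\quad\text{a.s.}\tag{21}$$

We also use the following strong law. If $(D_l)$ are martingale differences bounded in $L^{1+\epsilon}$, with $0<\epsilon\le1$, then

$$\frac1{t_{J+1}}\sum_{l\le J}\Lambda_lD_l\to0\quad\text{a.s.}\tag{22}$$

This follows from Hall and Heyde (1980, Theorem 2.18), because $\sum_l(\Lambda_l/t_{l+1})^{1+\epsilon}<\infty$.

**Proof of (a).** Let $t_l\le t\le t_{l+1}$, and put $v=t-t_l$ and $v'=t_{l+1}-t$. On the ball of radius $e^{-t_l}$, the layers before $l$ contribute equally to $r$ and to $P$. For the later layers, $|G^i(y)-\Delta^i(y)|\le z_i\max(1,|y|)^{s_0}$. Hence, for $|u|\le e^v$,

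$$\big|r_{e^{-t}}(u)-g^l_{e^{-v}}(u)\mathbf 1\{|u|>e^{-v'}\}\big|\le e^{-\eta v'}\,\Xi_l\max(1,|u|)^{s_0}.\tag{23}$$

In particular, $\|r_{e^{-t}}\|\le\|g^l_{e^{-v}}\|+\Xi_l$. Take $0<\delta'<\delta$. The variables
$$\Lambda_l^{-1}\int_0^{\Lambda_l}\|g^l_{e^{-v}}\|^{2+\delta'}dv$$
are independent, have a common mean, and are bounded in some $L^{1+\epsilon}$. By (21) and (22), condition (2) holds almost surely with exponent $2+\delta'$.

Next fix a test function $\phi$ and a bounded Lipschitz function $H$. The values of $t$ with $\min(v,v')<\sqrt{\Lambda_l}$ have density zero. For the other values and large $l$, (23) gives
$$\Big|\int r_{e^{-t}}\phi-\int g^l_{e^{-v}}\phi\Big|\le Ce^{-c\sqrt{\Lambda_l}}\big(\|g^l_{e^{-v}}\|+\Xi_l\big).$$
The average of the right side over $t$ tends to zero. The variables $\Lambda_l^{-1}\int_0^{\Lambda_l}H(\int g^l_{e^{-v}}\phi)\,dv$ are independent and bounded, with mean $\int H(\int g\phi)\,d\Pi$. By (22),
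$$\frac1T\int_0^TH\Big(\int r_{e^{-t}}\phi\Big)dt\to\int H\Big(\int g\phi\Big)d\Pi\quad\text{a.s.}$$
Countable dense families of $\phi$ and $H$, together with (2), show that $r$ has scenery $\Pi$.

**Proof of (b).** Fix $A$. For a regression function $\tilde r$ with target $\theta(\tilde r)$, let
$$\rho_n(\tilde r)=\mathbb E_{\tilde r}\,\ell_A\big(n^\gamma\{\tilde\theta_n-\theta(\tilde r)\}\big).$$
Let $r^l$ be the sum of the first $l$ terms of $r$ in (20). Let $I_l$ be the set of $n$ that are central for $(t_l,\Lambda_l)$.

The difference $r-r^l$ is supported in the ball of radius $e^{-t_{l+1}}$ and is bounded by $e^{-st_{l+1}}\Xi_l$. For $n\in I_l$, Pinsker's inequality bounds the total variation distance between the two laws of the first $n$ windows by $Ce^{-(s+d/2)\sqrt{\Lambda_l}}\,\Xi_l$. Also $n^\gamma|\theta(r)-\theta(r^l)|\le e^{-\eta\sqrt{\Lambda_l}}\,\Xi_l$. Therefore

$$|\rho_n(r)-\rho_n(r^l)|\le CAe^{-\eta\sqrt{\Lambda_l}}\,\Xi_l,\qquad n\in I_l.\tag{24}$$

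The variable $\Sigma_l=\sum_{n\in I_l}n^{-1}\rho_n(r^l)$ depends only on the first $l$ layers, and it is at most $CA\Lambda_l$. Given the first $l-1$ layers, their contribution can be subtracted from the responses and from the target. What remains is the problem that defines $\beta_A(t_l,\Lambda_l)$.

Since $\sum_{n\in I_l}n^{-1}\sim(2s+d)\Lambda_l$, (19) gives
$$\mathbb E(\Sigma_l\mid G^1,\dots,G^{l-1})\ge(2s+d)\Lambda_l\{V_A-o(1)\}.$$
Apply (22) to the conditionally centered variables $\Sigma_l/\Lambda_l$, and then use (24) and (21). Almost surely,
$$\liminf_{J\to\infty}\frac1{(2s+d)t_{J+1}}\sum_{l\le J}\sum_{n\in I_l}\frac{\rho_n(r)}n\ge V_A.$$
The sets $I_1,\dots,I_J$ are disjoint and lie below $\exp\{(2s+d)t_{J+1}\}$. Since $t_{J+1}/t_J\to1$, it follows that $\liminf_N\mathcal R_N(\tilde\theta)\ge V_A$ almost surely. Let $A\to\infty$. $\square$

### 5.4 Proof of Theorem 3.3

**(a)** A minimax risk is at least any Bayes risk. Apply Lemma 5.7, and let first $R$ and then $A$ tend to infinity.

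**(b)** Fix a contrast $\phi$, and put $\phi^{(i)}=e^{-i(s+d)}\phi(e^{-i}\,\cdot)$. The sequence
$$U_i=\int g\phi^{(i)}=\int g_{e^i}\,\phi$$
is stationary. The variables $\tilde U_i=Z(\phi^{(i)})$ are $\mathcal C$-measurable, and $\mathbb E|\tilde U_i-U_i|\le Ce^{-i(s+d/2)}$.

By Fubini's theorem and the Borel–Cantelli lemma, for almost every $z\in\mathbb R$ the indicators $\mathbf 1\{\tilde U_i>z\}$ and $\mathbf 1\{U_i>z\}$ almost surely agree for all large $i$. The stationary binary sequence $\mathbf 1\{U_i>z\}$ has zero entropy. So, for every $l$, its term of index $0$ is almost surely a function of its terms of index $i\ge l$.

Evaluate this function at the observed indicators and let $l\to\infty$. This shows that $\mathbf 1\{U_0>z\}$ is $\mathcal C$-measurable. Hence $\int g\phi$ is $\mathcal C$-measurable for every contrast $\phi$, and so is $B(\phi)$.

Now let $w^\lambda=\lambda^{-d-|k|}w(\cdot/\lambda)$, so that $w-w^\lambda$ is a contrast. As $\lambda\to0$, we have $\int gw^\lambda=\lambda^{s-|k|}\int g_\lambda w\to0$ in $L^2$. As $\lambda\to\infty$, we have $B(w^\lambda)\to0$ in $L^2$. Thus $\int gw$ and $B(w)$ are both $\mathcal C$-measurable, and $V(\Pi,\tau)=0$.

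**(c)** The field $Z$ is centered Gaussian, so conditional expectation is linear projection. Therefore $V(\Pi,\tau)$ is the infimum, over reproducing weights $w$, of
$$\mathbb EZ(w)^2=\frac1{(2\pi)^d}\int\big\{\tau^2|\hat w(\omega)|^2+L^2|\omega|^{-2s-d}|1-\hat w(\omega)|^2\big\}\,d\omega.$$
Pointwise minimization gives $\hat w=L^2/(L^2+\tau^2|\omega|^{2s+d})$ and the value (11).

This value is approached by smooth, even, compactly supported functions $\hat w$ equal to $1$ near the origin. The corresponding $w$ are Schwartz functions with integral one. Since $\mathbb Eg(u)^2=C|u|^{2s}$, truncating them to a large ball and renormalizing changes $\mathbb EZ(w)^2$ arbitrarily little. $\square$
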